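# A Short Proof of Asymptotic Normality for Recursive Online-Score Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Song, Lu and Li (2021) proved that their recursive online-score estimator of a coefficient in a high-dimensional generalized linear model is asymptotically normal under sure screening, even if model selection is inconsistent. We give a short proof of this theorem and of its counterpart for linear models. The bias is bounded in Euclidean norm, and the score is expanded in the fitted variance weights instead of the regression coefficients. The remainders are then controlled by second moments and a standard net argument. No chaining, empirical process inequality or exponential martingale inequality is needed. The estimator is unchanged, and our conditions are slightly weaker than the original ones.

**Keywords:** Asymptotic normality; Generalized linear models; Martingales; Online estimation; Sure screening.

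## 1 Introduction

A confidence interval for one coefficient of a sparse regression must allow for the error in estimating all the others. In linear models, Zhang and Zhang (2014) and Javanmard and Montanari (2014) did this by debiasing the Lasso. Van de Geer et al. (2014) and Ning and Liu (2017) treated generalized linear models (GLMs), where a response $Y_0$ given covariates $X_0\in\mathbb R^p$ has density

$$
y\mapsto\exp\left\{\frac{yX_0^T\beta_0-b(X_0^T\beta_0)}{\phi_0}\right\}c(y). \tag{1}
$$

Building on Luedtke and van der Laan (2016), Shi et al. (2021) introduced recursive online-score estimation (ROSE). The score of each observation is adjusted only for variables selected from earlier observations, and is then standardized. Their main result, Theorem 3.1, gives asymptotic normality in model (1). Their Theorem 2.1 gives it for linear models with unbounded covariates and errors having only three moments. Zheng and Xue (2025) extended the method to robust regression under the growth conditions of Theorem 3.1.

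The leading term of the score is a martingale, but the remainders are not. Both the initial estimator and the information matrix use the whole sample, and in a GLM the information matrix also depends on the responses. Neither the selector nor the initial estimator is assumed stable, so results such as those of Chen et al. (2022) do not apply directly.

The only proof of the two theorems known to us is the original one, in Sections A.1, A.2 and A.5–A.8 of the supplement to Shi et al. (2021). It has more than a hundred numbered displays. It uses generic chaining (Talagrand, 2005), a tail bound for unbounded empirical processes (Adamczak, 2008), an exponential martingale inequality (de la Peña et al., 2009) and auxiliary results of Shi et al. (2018).

Three observations shorten the argument.

1. The bias can be bounded in Euclidean norm by a second moment. Each summand involves only the selected coordinates, so no maximum over $p$ martingales is needed.
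2. The standardized residual is one smooth function of the information matrix. Its numerator and denominator need no separate analysis.
3. The initial estimator enters that residual only through $n$ variance weights. The Hessian in these weights has low rank, and hence a manageable Frobenius norm. Second moments therefore control the score uniformly over a ball of weights.

Several ingredients come from Shi et al. (2021): the leading martingale, the comparison with the information matrix at the true weights, conditioning on the covariates, and deleting one observation after linearization. Bounding a random linear form on a ball through the second moment of its coefficients is familiar from learning theory (Bartlett and Mendelson, 2002). The net argument is standard (Vershynin, 2018).

Sections 2 and 3 state the results for linear models and GLMs, and Section 4 discusses their scope. Appendix A contains the proofs and states the three textbook results they use.

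## 2 High-dimensional linear models

We first consider

$$
Y_0=X_0^T\beta_0+\varepsilon_0,
$$

where $\varepsilon_0$ is independent of $X_0$, with mean zero and variance $\sigma_0^2>0$. The observations $O_i=(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X_0,Y_0)$. Their law and the dimension $p\ge2$ may vary with $n$, while $\sigma_0$ and the constants in the conditions below are fixed. The target is $\beta_{0,j_0}$. Put $\Sigma=\mathrm E X_0X_0^T$ and $\widehat\Sigma=n^{-1}\sum_iX_iX_i^T$.

We write $\mathcal M_0$ for the support of $\beta_0$ and $e$ for the $j_0$th coordinate vector. Index sets in subscripts denote subvectors and submatrices, with $A_S=A_{S,S}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a random variable, $\|Z\|_{\psi_q}=\inf\{c>0:\mathrm E\exp(|Z/c|^q)\le2\}$.

### 2.1 The online estimator

Fix an integer $1<s_n<n$ and an initial estimator $\widetilde\beta$, which may use all the data. For each $t$, select a set of controls $M_t\subseteq\{1,\dots,p\}\setminus\{j_0\}$ as follows:

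- if $t>s_n$, use $O_1,\dots,O_{t-1}$;
- if $t\le s_n$, use $O_{s_n+1},\dots,O_n$.

Let $S_t=M_t\cup\{j_0\}$. For a symmetric matrix $A$ with $A_{S_t}$ positive definite, define

$$
\omega_t(A)=A_{M_t}^{-1}A_{M_t,j_0},\qquad
\tau_t^2(A)=A_{j_0,j_0}-A_{j_0,M_t}\omega_t(A),
$$

and the standardized residual

$$
z_t(A)=\frac{X_{t,j_0}-\omega_t(A)^TX_{t,M_t}}{\tau_t(A)}.
$$

With $\widehat z_t=z_t(\widehat\Sigma)$, the ROSE estimator $\widehat\beta_{j_0}$ solves

$$
\sum_{t=1}^n\widehat z_t\big(Y_t-X_{t,j_0}\widehat\beta_{j_0}-X_{t,M_t}^T\widetilde\beta_{M_t}\big)=0. \tag{2}
$$

Its normalizing factor is $\Gamma_n^*=n^{-1}\sum_t\widehat z_tX_{t,j_0}$. The proofs show that all estimators in this paper are well defined with probability tending to one.

### 2.2 Asymptotic normality

We impose the following conditions.

**(A1)** There are $\kappa_n\ge1$ and constants $C>0$, $\alpha_0>1$ such that, for $s_n\le m\le n$, the set selected from $m$ observations has at most $\kappa_n$ elements almost surely and contains $\mathcal M_0\setminus\{j_0\}$ with probability at least $1-Cm^{-\alpha_0}$.

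**(A2)** $\lambda_{\min}(\Sigma_{M\cup\{j_0\}})\ge\bar c>0$ whenever $|M|\le\kappa_n$.

**(A3)** $\|v^TX_0\|_{\psi_2}\le c_0\|v\|$ for every $v\in\mathbb R^p$.

**(A4)** $\Pr(\|\widetilde\beta-\beta_0\|\le\eta_n)\to1$, where $\eta_n\sqrt{\kappa_n\log p}\to0$.

**(A5)** An estimator $\widehat\sigma$ converges in probability to $\sigma_0$.

These are the conditions of Shi et al. (2021), except that (A4) omits their cone condition. In the sure screening condition (A1), we have written out the range of sample sizes to which they apply it. The following result contains their Theorem 2.1, which assumes $\kappa_n^2\log p=O(n/\log^2n)$.

**Theorem 2.1.** *Suppose that (A1)–(A5) hold, $\mathrm E|\varepsilon_0|^3=O(1)$, $s_n\to\infty$, $s_n=o(n)$ and $\kappa_n^2\log p=o(n)$. Then*

$$
\frac{\sqrt n\,\Gamma_n^*(\widehat\beta_{j_0}-\beta_{0,j_0})}{\widehat\sigma}\xrightarrow{d}N(0,1).
$$

## 3 High-dimensional generalized linear models

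### 3.1 Estimation

Now let the observations follow (1), with $\phi_0>0$ fixed and $b$ a fixed, three times continuously differentiable function satisfying $b''>0$. The error $\varepsilon_t=Y_t-b'(X_t^T\beta_0)$ has conditional mean zero and conditional variance $\phi_0b''(X_t^T\beta_0)$. Redefine

$$
\Sigma=\mathrm E\,b''(X_0^T\beta_0)X_0X_0^T,\qquad
\widehat\Sigma=\frac1n\sum_{i=1}^nb''(X_i^T\widetilde\beta)X_iX_i^T,
$$

and construct $M_t$ and $\widehat z_t=z_t(\widehat\Sigma)$ as before. Starting from $\widehat\beta_{j_0}^{(0)}=\widetilde\beta_{j_0}$, the Newton iterates are given by

$$
\theta_t^{(l-1)}=X_{t,j_0}\widehat\beta_{j_0}^{(l-1)}+X_{t,M_t}^T\widetilde\beta_{M_t},\qquad
\Gamma_n^{*,(l-1)}=\frac1n\sum_{t=1}^n\widehat z_tX_{t,j_0}b''(\theta_t^{(l-1)}),
$$

$$
\widehat\beta_{j_0}^{(l)}=\widehat\beta_{j_0}^{(l-1)}+\frac1{n\Gamma_n^{*,(l-1)}}\sum_{t=1}^n\widehat z_t\{Y_t-b'(\theta_t^{(l-1)})\}. \tag{3}
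$$

Displays (8) and (11) of Shi et al. (2021) contain misprints in the superscripts of the selected sets. Our definitions follow their estimating equations and proofs.

### 3.2 Asymptotic normality

The conditions are now as follows.

**(A1\*)–(A3\*)** Conditions (A1)–(A3) hold with the present $\Sigma$.

**(A4\*)** Almost surely, $\max_j|X_{0,j}|\le\omega_0$ and $|X_0^T\beta_0|\le\bar\omega$, for constants $\omega_0,\bar\omega$.

**(A5\*)** Condition (A4) holds and $\sqrt n\eta_n^2\to0$. For some constant $k_0$, with probability tending to one,

$$
\|(\widetilde\beta-\beta_0)_{\mathcal M_0^c}\|_1\le k_0\|(\widetilde\beta-\beta_0)_{\mathcal M_0}\|_1.
$$

**(A6\*)** $\mathrm E(|\varepsilon_0|^3\mid X_0)$ is bounded by a constant.

**(A7\*)** An estimator $\widehat\phi$ converges in probability to $\phi_0$.

Shi et al. (2021) further require conditionally sub-exponential errors, a Lipschitz $b'''$, and $\kappa_n^{5/2}\log p=O(n/\log^2n)$. Their Theorem 3.1 is therefore a special case of the next result.

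**Theorem 3.1.** *Suppose that (A1\*)–(A7\*) hold, $s_n\to\infty$, $s_n=o(n)$, $\kappa_n^2\log p=o(n)$ and $\kappa_n^3=O(n)$. Then, for every fixed $l\ge1$,*

$$
\frac{\sqrt n\,\Gamma_n^{*,(l-1)}(\widehat\beta_{j_0}^{(l)}-\beta_{0,j_0})}{\widehat\phi^{1/2}}\xrightarrow{d}N(0,1).
$$

## 4 Discussion

The proofs use three properties of the selected sets: the observations on which they depend, their size, and the simultaneous screening property (13) below. They thus also cover the variant in Section 3.3 of Shi et al. (2021), where the selection is updated in batches. The cone condition in (A5\*) serves only to control the fitted linear predictors. The condition $\kappa_n^3=O(n)$ is used only in Steps 2 and 3 of Section A.2.

We do not revisit the comparisons of interval lengths in Theorems 3.2 and 3.3 of Shi et al. (2021). The expansion of $\Gamma_n^{*,(l-1)}$ on which those comparisons rest is obtained in (20) below.

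## A Proofs

Throughout, $n$ is sufficiently large and $C,c$ denote positive constants independent of $n$, $p$ and the observation indices. Unless indicated otherwise, sums over $i$ or $t$ run from $1$ to $n$.

### A.1 Proof of Theorem 2.1

The notation, the lemmas and Steps 1–3 of this section apply to both models. Put $w_t=1$ and $\phi_0=\sigma_0^2$ in the linear model, and $w_t=b''(X_t^T\beta_0)$ in the GLM. In either case,

$$
0<w_t\le C,\quad \mathrm E(\varepsilon_t\mid X_t)=0,\quad
\mathrm E(\varepsilon_t^2\mid X_t)=\phi_0w_t,\quad
\mathrm E(|\varepsilon_t|^3\mid X_t)\le C.
$$

Write $k=\kappa_n+1$, $\eta=\eta_n$ and $\rho=\sqrt{k\log p/n}$. The hypotheses give

$$
k/n\le C\rho^2,\qquad k^2/n\to0,\qquad \sqrt k(\rho+\eta)\to0,\qquad \sqrt n\,\rho\eta\to0. \tag{4}
$$

Let $x_t$ be $X_t$ with the coordinates outside $S_t$ set to zero. Let $\mathrm E_t$ denote expectation given all observations except $O_t$. Since $M_t$ does not involve $O_t$, (A3) and Minkowski's inequality give

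$$
\mathrm E_t|v^Tx_t|^q\le C\|v\|^q,\qquad \mathrm E_t\|x_t\|^q\le Ck^{q/2}\qquad(2\le q\le8) \tag{5}
$$

for every vector $v$ not involving $O_t$. In particular, $\Sigma^{(t)}=\mathrm E_t(w_tx_tx_t^T)$, which is $\Sigma_{S_t}$ padded with zeros, has norm at most $C$.

For a symmetric matrix $A$ and a vector $r\in\mathbb R^n$, put $\|A\|_{(k)}=\max_{|S|\le k}\|A_S\|$ and $\|r\|_n^2=n^{-1}\sum_tr_t^2$. Define

$$
\Sigma^*=\frac1n\sum_iw_iX_iX_i^T,\qquad N=\|\Sigma^*-\Sigma\|_{(k)},\qquad
\mathcal U=\{A=A^T:\|A-\Sigma\|_{(k)}<\bar c/2\}.
$$

We use three lemmas, proved in Sections A.3–A.5.

**Lemma A.1.** *Fix $J\subseteq\{1,\dots,n\}$. For each $t$, let $\xi_t$ be a square-integrable function of $M_t$, $O_t$ and $(X_i)_{i\in J}$, with values in a common Euclidean space. Suppose that $\xi_t$ has mean zero given $(O_i)_{i\ne t}$ and $(X_i)_{i\in J}$. Then*

$$
\mathrm E\Big\|\sum_t\xi_t\Big\|^2\le2\sum_t\mathrm E\|\xi_t\|^2.
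$$

We take $J=\emptyset$ unless stated otherwise. For matrices, the lemma is applied with the Frobenius norm.

**Lemma A.2.** *We have $\mathrm EN^4\le C\rho^4$. Under (A4\*), there is also a constant $K$ such that, with probability tending to one,*

$$
\frac1n\sum_i(v^TX_i)^4\le K\|v\|^4\quad\text{for all }v\text{ with at most }k\text{ nonzero entries}. \tag{6}
$$

**Lemma A.3.** *On $\mathcal U$ we have $z_t(A)=x_t^Ta_t(A)$, where the smooth map $a_t$ is determined by $M_t$ and depends on $A$ only through $A_{S_t}$. Its derivatives satisfy*

$$
\|D^ma_t(A)[B_1,\dots,B_m]\|\le C\prod_{j=1}^m\|(B_j)_{S_t}\|\qquad(0\le m\le3). \tag{7}
$$

*Moreover, $z_t=z_t(\Sigma)$ and $\tau_t=\tau_t(\Sigma)$ satisfy*

$$
\mathrm E_t(w_tz_t^2)=1,\qquad \mathrm E_t(w_tz_tx_t)=\tau_te,\qquad \tau_t\ge\sqrt{\bar c}. \tag{8}
$$

By (5) and (7), $\mathrm E_t|z_t|^8\le C$. Let $L_t=Da_t(\Sigma)$. Since $\mathcal U$ is convex, Taylor's theorem gives, for $A\in\mathcal U$,

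$$
\begin{aligned}
|z_t(A)-z_t|&\le C\|x_t\|\,\|A-\Sigma\|_{(k)},\\
|z_t(A)-z_t-x_t^TL_t[A-\Sigma]|&\le C\|x_t\|\,\|A-\Sigma\|_{(k)}^2.
\end{aligned} \tag{9}
$$

The event $\mathcal E=\{N\le\bar c/4\}$ depends only on the covariates, and $\Pr(\mathcal E)\to1$. Set $z_t^*=z_t(\Sigma^*)$ on $\mathcal E$, and $z_t^*=z_t$ otherwise.

The noise and bias of the score are described by two linear maps on $\mathbb R^n$:

$$
W(r)=\frac1{\sqrt n}\sum_tr_t\varepsilon_t,\qquad
\Psi(r)=\frac1n\sum_tr_tw_tx_t.
$$

With $\bar\tau=n^{-1}\sum_t\tau_t$, the first three steps prove

$$
W(z^*)\xrightarrow{d}N(0,\phi_0),\qquad \|\Psi(z^*)-\bar\tau e\|=O_p(\rho). \tag{10}
$$

The fourth deduces the theorem.

**Step 1: The population residuals.** For $t>s_n$, the variables $z_t\varepsilon_t$ are martingale differences with respect to $\sigma(O_1,\dots,O_t)$. By (8), their conditional variances equal $\phi_0$, and their third absolute moments are bounded. By Lemma A.1, the contribution of $t\le s_n$ to $W(z)$ has second moment $O(s_n/n)=o(1)$. The martingale central limit theorem therefore gives $W(z)\xrightarrow{d}N(0,\phi_0)$.

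Lemma A.1, (5) and (8) also give

$$
\mathrm E\|\Psi(z)-\bar\tau e\|^2\le Ck/n\le C\rho^2.
$$

Thus (10) holds with $z$ in place of $z^*$.

**Step 2: The change in the noise.** The difference $z_t^*-z_t$ is a function of $M_t$ and the covariates. Apply Lemma A.1 with $J=\{1,\dots,n\}$, followed by (9) and the Cauchy–Schwarz inequality:

$$
\mathrm E\,W(z^*-z)^2\le\frac Cn\sum_t\mathrm E(N^2\|x_t\|^2)\le Ck\rho^2\to0.
$$

**Step 3: The change in the bias.** Let $Q_t=(1+|z_t|)x_tx_t^T$ and $Q=n^{-1}\sum_tQ_t$. By (5), $\|\mathrm E_tQ_t\|\le C$ and $\mathrm E\|Q_t\|_F^2\le Ck^2$. Lemma A.1 applied to $Q_t-\mathrm E_tQ_t$ gives

$$
\|Q\|\le C+O_p(k/\sqrt n)=O_p(1). \tag{11}
$$

For every $v$, the Cauchy–Schwarz inequality gives $|v^T\Psi(r)|\le C\|r\|_n(v^TQv)^{1/2}$. Hence

$$
\|\Psi(r)\|\le C\|Q\|^{1/2}\|r\|_n\quad\text{for all }r\in\mathbb R^n. \tag{12}
$$

It remains to show that $\|z^*-z\|_n=O_p(\rho)$. On $\mathcal E$, (9) lets us replace $z_t^*-z_t$ by $x_t^TL_t[\Sigma^*-\Sigma]$, with an error whose $\|\cdot\|_n$ norm is $O_p(\sqrt k\rho^2)=o_p(\rho)$. Write

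$$
\Sigma^*-\Sigma=B_t+n^{-1}w_tX_tX_t^T.
$$

The vector $L_t[B_t]$ does not involve $O_t$, and (7) bounds its norm by $C(N+\|x_t\|^2/n)$. Therefore (5), (7) and (4) give

$$
\mathrm E\big(x_t^TL_t[\Sigma^*-\Sigma]\big)^2
\le C\,\mathrm E\|L_t[B_t]\|^2+Cn^{-2}\mathrm E\|x_t\|^6
\le C(\rho^2+k^3/n^2)\le C\rho^2.
$$

Averaging over $t$ and applying Markov's inequality completes the proof of (10).

**Step 4: The estimating equation.** In either model, (A1) implies

$$
\Pr(\mathcal M_0\subseteq S_t\text{ for all }t)\ge1-C\sum_{m\ge s_n}m^{-\alpha_0}-C(n-s_n)^{-\alpha_0}\to1. \tag{13}
$$

Let $\delta$ be $\widetilde\beta-\beta_0$ with its $j_0$th coordinate set to zero. In the linear model, $\widehat z=z^*$ on $\mathcal E$. By (10), $\Gamma_n^*=e^T\Psi(\widehat z)=\bar\tau+o_p(1)$. Since $\bar\tau\ge\sqrt{\bar c}$, equation (2) has a unique solution with probability tending to one.

On $\mathcal E$ and the event in (13), that equation reads

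$$
\sqrt n\,\Gamma_n^*(\widehat\beta_{j_0}-\beta_{0,j_0})=W(z^*)-\sqrt n\,\delta^T\Psi(z^*).
$$

Because $\delta^Te=0$, the last term is $O_p(\sqrt n\eta\rho)=o_p(1)$ by (10). Slutsky's theorem finishes the proof. ∎

### A.2 Proof of Theorem 3.1

We already have (10)–(13) for the GLM. The first three steps account for the estimated weights and establish

$$
W(\widehat z)\xrightarrow{d}N(0,\phi_0),\qquad \|\Psi(\widehat z)-\bar\tau e\|=O_p(\rho+\eta). \tag{14}
$$

The last step treats the Newton iterates. By (A4\*), $\|X_{i,S_t}\|\le\omega_0\sqrt k$ for all $i,t$.

**Step 1: The weights lie in a small ball.** For $u\in\mathbb R^n$, define

$$
\Delta(u)=\frac1{\sqrt n}\sum_iu_iX_iX_i^T,\qquad
\widehat u_i=\frac{b''(X_i^T\widetilde\beta)-w_i}{\sqrt n},
$$

so that $\widehat\Sigma=\Sigma^*+\Delta(\widehat u)$. Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event (6). It depends only on the covariates, and $\Pr(\mathcal E')\to1$. On $\mathcal E'$, applying the Cauchy–Schwarz inequality to $v^T\Delta(u)v$ gives

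$$
\|\Delta(u)\|_{(k)}\le\sqrt K\|u\|\quad\text{for all }u. \tag{15}
$$

Now put $v=\widetilde\beta-\beta_0$ and work on the intersection of $\mathcal E'$ with the events in (A5\*) and (13). There $|\mathcal M_0|\le k$, so

$$
\|v\|_1\le(1+k_0)\sqrt k\,\eta\to0. \tag{16}
$$

Thus $\max_i|X_i^Tv|\le1$. Since $b''$ is Lipschitz on $[-\bar\omega-1,\bar\omega+1]$, we obtain $\|\widehat u\|\le C\|(X_i^Tv)_i\|_n$.

As in Candès and Tao (2007), order the coordinates of $v$ by decreasing magnitude and split it into successive pieces $v^{(1)},v^{(2)},\dots$ of $k$ coordinates, the last possibly shorter. Then $\|v^{(m+1)}\|\le\|v^{(m)}\|_1/\sqrt k$. Applying (6) to each piece gives

$$
\|\widehat u\|\le C\sum_m\|v^{(m)}\|\le C\big(\|v\|+\|v\|_1/\sqrt k\big)\le C_1\eta \tag{17}
$$

for a constant $C_1$. Hence (17) holds with probability tending to one, and

$$
\|\widehat\Sigma-\Sigma\|_{(k)}=O_p(\rho+\eta). \tag{18}
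$$

**Step 2: The change in the noise.** On $\mathcal E'$, the matrix $\Sigma^*+\Delta(u)$ belongs to $\mathcal U$ whenever $\|u\|\le C_1\eta$. Consider

$$
f_t(u)=z_t\{\Sigma^*+\Delta(u)\}
$$

on this ball. By (7) and (15), its first three derivatives have norm at most $C\sqrt k$ as multilinear forms.

Let $g_t$ and $H_t$ be its gradient and Hessian at zero, both set to zero outside $\mathcal E'$. The function $f_t$ depends on $u$ only through the entries of $\Delta(u)_{S_t}$, which are at most $k^2$ linear forms. Hence $H_t$ has rank at most $k^2$, and

$$
\|g_t\|\le Ck^{1/2},\qquad \|H_t\|_F\le k\|H_t\|\le Ck^{3/2}.
$$

When $\mathcal E'$ and (17) hold, Taylor's theorem yields

$$
|W(\widehat z-z^*)|\le
C\eta\Big\|\frac1{\sqrt n}\sum_tg_t\varepsilon_t\Big\|
+C\eta^2\Big\|\frac1{\sqrt n}\sum_tH_t\varepsilon_t\Big\|_F
+\frac{C\sqrt k\,\eta^3}{\sqrt n}\sum_t|\varepsilon_t|.
$$

The right side does not involve $\widetilde\beta$. Both $g_t$ and $H_t$ are functions of $M_t$ and the covariates, so Lemma A.1 applies with $J=\{1,\dots,n\}$. It gives

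$$
W(\widehat z-z^*)=O_p\big(k^{1/2}\eta+k^{3/2}\eta^2+\sqrt{nk}\,\eta^3\big).
$$

All three terms vanish, because $\sqrt k\eta\to0$, $k^{3/2}=O(\sqrt n)$ and $\sqrt n\eta^2\to0$.

**Step 3: The change in the bias.** Subtract the expansions (9) at $\widehat\Sigma$ and $\Sigma^*$. By (18) and (4),

$$
\widehat z_t-z_t^*=x_t^TL_t[\Delta(\widehat u)]+r_t,\qquad
\max_t|r_t|=O_p\{\sqrt k(\rho+\eta)^2\}=o_p(\rho+\eta).
$$

Centering $w_tx_tx_t^T$ and interchanging the sums over $i$ and $t$, we obtain

$$
\Psi(\widehat z-z^*)=\Psi(r)+\frac1n\sum_t\Sigma^{(t)}L_t[\Delta(\widehat u)]+\frac1{\sqrt n}\sum_i\widehat u_iV_i, \tag{19}
$$

where

$$
V_i=\frac1n\sum_t\big(w_tx_tx_t^T-\Sigma^{(t)}\big)L_t[X_iX_i^T].
$$

The first term of (19) has norm $o_p(\rho+\eta)$ by (11) and (12). The second has norm $O_p(\eta)$ by (7), (15) and (17).

For the third, fix $i$ and note that $\|L_t[X_iX_i^T]\|\le Ck$. If $t\ne i$, this vector does not involve $O_t$. The corresponding summand of $nV_i$ then has $\mathrm E_t$-mean zero and, by (5) and $\|x_t\|^2\le Ck$, second moment at most $Ck^3$. The summand with $t=i$ has norm at most $Ck^2$. Separating it and applying Lemma A.1 with $J=\{i\}$ to the others gives

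$$
\mathrm E\|V_i\|^2\le C(k^3/n+k^4/n^2)\le C.
$$

The third term of (19) therefore has norm at most

$$
\|\widehat u\|\Big(\frac1n\sum_i\|V_i\|^2\Big)^{1/2}=O_p(\eta).
$$

Together with Step 2 and (10), this proves (14).

**Step 4: The Newton iterates.** We argue by induction on $l$, with the hypothesis

$$
d=\widehat\beta_{j_0}^{(l-1)}-\beta_{0,j_0}=o_p(n^{-1/4}).
$$

For $l=1$ this follows from (A5\*). Write $\theta_t=\theta_t^{(l-1)}$ and $\Gamma=\Gamma_n^{*,(l-1)}$, and define $\delta$ as in Section A.1. On the event in (13),

$$
\theta_t=X_t^T\beta_0+h_t,\qquad h_t=x_t^T\delta+X_{t,j_0}d.
$$

By (16), $\max_t|h_t|=o_p(1)$. By (9), (18) and (4), $\max_t|\widehat z_t-z_t|=o_p(1)$. We may thus restrict attention to an event, of probability tending to one, on which $|h_t|\le1$ and $|\widehat z_t|\le1+|z_t|$ for all $t$.

There $|b''(\theta_t)-w_t|\le C|h_t|$, so

$$
|\Gamma-e^T\Psi(\widehat z)|\le C\max_t|h_t|\cdot\frac1n\sum_t(1+|z_t|)=o_p(1).
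$$

By (14) and (8),

$$
\Gamma=\bar\tau+o_p(1),\qquad \bar\tau\ge\sqrt{\bar c}. \tag{20}
$$

Taylor's theorem also gives

$$
Y_t-b'(\theta_t)+b''(\theta_t)X_{t,j_0}d=\varepsilon_t-w_tx_t^T\delta+R_t,\qquad
|R_t|\le C\{(x_t^T\delta)^2+d^2(x_t^Te)^2\}.
$$

Substitution in (3) yields

$$
\sqrt n\,\Gamma(\widehat\beta_{j_0}^{(l)}-\beta_{0,j_0})
=W(\widehat z)-\sqrt n\,\delta^T\Psi(\widehat z)+\frac1{\sqrt n}\sum_t\widehat z_tR_t.
$$

Since $\delta^Te=0$, the second term on the right is $O_p\{\sqrt n\eta(\rho+\eta)\}=o_p(1)$ by (14). The third is bounded in absolute value by

$$
C\sqrt n\,\|Q\|(\|\delta\|^2+d^2)=o_p(1),
$$

by (11). The left side thus converges in distribution to $N(0,\phi_0)$, and (A7\*) gives the assertion for $l$.

Finally, (20) shows that $\widehat\beta_{j_0}^{(l)}-\beta_{0,j_0}=O_p(n^{-1/2})$. This supplies the induction hypothesis for $l+1$. ∎

### A.3 Proof of Lemma A.1

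Split the indices into the blocks $\{1,\dots,s_n\}$ and $\{s_n+1,\dots,n\}$. If $r<t$ lie in the same block, then $M_r$ does not involve $O_t$. Hence $\xi_r$ is a function of $(O_i)_{i\ne t}$ and $(X_i)_{i\in J}$, and conditioning on these variables gives $\mathrm E\langle\xi_r,\xi_t\rangle=0$. Second moments therefore add within each block. The inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ combines the two blocks. ∎

### A.4 Proof of Lemma A.2

In each coordinate subspace of dimension $\min(k,p)$, choose a $1/4$-net of the unit sphere with at most $9^k$ points. The union $\mathcal N$ of these nets has at most $(9p)^k\le p^{5k}$ points.

For unit vectors $u,v$ at distance at most $1/4$, we have $|u^TBu-v^TBv|\le\|B\|/2$. Applying this within each subspace gives

$$
N\le2\max_{v\in\mathcal N}|v^T(\Sigma^*-\Sigma)v|.
$$

The variables $w_i(v^TX_i)^2$ have bounded $\psi_1$ norm. Since $\rho\le1$, Bernstein's inequality and a union bound give

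$$
\Pr(N>2y\rho)\le2\exp\{(5-cy)k\log p\}\qquad(y\ge1).
$$

As $k\log p\ge1$, this is at most $2e^{-cy/2}$ for $y\ge\max(1,10/c)$. Integrating the tail proves $\mathrm EN^4\le C\rho^4$.

Now assume (A4\*). Fix $v\in\mathcal N$, and put $Z_i=v^TX_i$ and $\lambda=(2c_0^2\omega_0^2k)^{-1}$. Using $Z_0^2\le\omega_0^2k$, the inequality $e^y\le1+ye^y$, and (A3), we get

$$
\mathrm Ee^{\lambda Z_0^4}\le1+\lambda\,\mathrm E\big\{Z_0^4e^{Z_0^2/(2c_0^2)}\big\}
\le1+\lambda(2\,\mathrm EZ_0^8)^{1/2}\le e^{C_2\lambda}
$$

for a constant $C_2$. Markov's inequality and a union bound yield

$$
\Pr\Big\{\max_{v\in\mathcal N}\frac1n\sum_i(v^TX_i)^4>C_2+1\Big\}
\le\exp(5k\log p-\lambda n)\to0,
$$

because $k^2\log p=o(n)$. The map $v\mapsto\{n^{-1}\sum_i(v^TX_i)^4\}^{1/4}$ is a seminorm. Its supremum on each of the spheres is therefore at most $4/3$ times its maximum on the corresponding net. This proves (6). ∎

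### A.5 Proof of Lemma A.3

For $A\in\mathcal U$, the eigenvalues of $A_{S_t}$ lie in $[\bar c/2,C]$. Let $G=G_t(A)$ be $A_{S_t}^{-1}$ padded with zeros. The vector with entry $1$ at $j_0$ and entries $-\omega_t(A)$ on $M_t$ is mapped by $A_{S_t}$ to $\tau_t^2(A)e_{S_t}$. Consequently $e^TGe=\tau_t^{-2}(A)$, and $z_t(A)=x_t^Ta_t(A)$ with

$$
a_t(A)=\frac{Ge}{(e^TGe)^{1/2}}.
$$

We have $\|G\|\le2/\bar c$ and $e^TGe\ge1/C$. Moreover $DG[B]=-GBG$, which depends on $B$ only through $B_{S_t}$. The product and chain rules now give (7), with constants independent of the dimension.

At $A=\Sigma$, we have $\Sigma^{(t)}Ge=e$. Thus $\Sigma^{(t)}a_t(\Sigma)=\tau_te$ and $a_t(\Sigma)^T\Sigma^{(t)}a_t(\Sigma)=1$. Also $\tau_t^{-2}=e^TGe\le1/\bar c$. These are the three assertions of (8). ∎

### A.6 Standard results used

1. **Martingale central limit theorem** (Billingsley, 1995, Theorem 35.12, with Lyapunov's condition). For each $n$, let $(\xi_{nt})_t$ be a finite martingale difference sequence. If its conditional variances have a sum converging in probability to a constant $\phi>0$, and $\sum_t\mathrm E|\xi_{nt}|^3\to0$, then $\sum_t\xi_{nt}\xrightarrow{d}N(0,\phi)$.

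2. **Bernstein's inequality** (Vershynin, 2018, Section 2.8). If $\xi_1,\dots,\xi_n$ are independent with $\|\xi_i\|_{\psi_1}\le C$, then, for some $c>0$ depending only on $C$ and all $y>0$,
$$
\Pr\Big\{\Big|\frac1n\sum_i(\xi_i-\mathrm E\xi_i)\Big|>y\Big\}\le2\exp\{-cn\min(y,y^2)\}.
$$

3. **Nets** (Vershynin, 2018, Corollary 4.2.13). The unit sphere of $\mathbb R^m$ has a subset of at most $9^m$ points such that every point of the sphere is within distance $1/4$ of that subset.
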